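# Count the Turns: The Exact Length of Muon's Update Path Under a Constant Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive repositioning (PrePO) estimates where $K$ optimizer steps on one batch will end from the first two. Its error depends on how much successive updates differ, and for Muon its only bound on this difference is the triangle inequality. We determine how far that bound can be improved when the gradient is constant over the $K$ steps, orthogonalization is exact, and the momentum has full rank. Muon's directions are then polar factors along a line of real $m\times r$ matrices, with $m\ge r$. We prove that the supremum of their total variation in nuclear norm is exactly $\pi r^2$ for $m>r$ and $\pi r(r-1)+2r$ for $m=r$, and we find the exact value in every Schatten norm. Total turning is therefore bounded independently of the horizon and the conditioning. For $K\ll r$ essentially no improvement is possible: on some linear losses, Muon reverses almost its entire direction at every step. These examples are ill-conditioned. With condition number at most $\kappa\ge2$ and $r\ge2$, the worst case is $\Theta(r\min\{r,\log\kappa\})$.

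## 1 Introduction

PrePO (Swapnil et al., 2026) observes two updates on a fixed batch, fits a trend to them, and extends the trend to step $K$. Its endpoint error is a weighted sum of residuals, each measuring how far one update departs from the trend. For AdamW, the authors bound these residuals using smoothness. For Muon (Jordan et al., 2024) that argument fails, because orthogonalization is not Lipschitz. Their fallback bound allows the update to reverse at every step.

The difficulty remains on the simplest batch. If the gradient does not change, the momentum moves along a straight line, from the value inherited from earlier batches toward the current gradient. A coordinatewise sign flips at most once on such a line. Muon's direction is the matrix analogue of a sign, so we ask: **how much can it turn while the momentum moves in a straight line?**

We answer this exactly for exact orthogonalization of full-rank real matrices. The maximum is quadratic in the smaller dimension $r$, whereas for diagonal matrices it is $2r$. The upper bound gives a residual estimate that needs no Lipschitz constant. The matching construction makes Muon follow a prescribed table of signs on a linear loss. Together they also determine, up to constants, how well a deterministic predictor can estimate the endpoint from a few directions observed at finite precision.

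## 2 Related Work

Classical perturbation bounds for the polar factor divide by the smallest singular value (Mathias, 1993; R.-C. Li, 1995). Along a line with condition number at most $\kappa$, they give variation $O(r\kappa)$. C. Li et al. (2026) use such a bound to motivate less frequent orthogonalization in Muon. Gonon et al. (2026) show that Muon can cycle on quadratics, where the gradient itself changes.

Semialgebraic geometry implies that some condition-free bound exists in each dimension (Yomdin and Comte, 2004). We know of no earlier polynomial bound. The closest sharp result we know is Spijker's lemma on the length of a scalar rational curve (Spijker, 1991), but polar factors are not rational functions.

| Argument | Nuclear variation along a line | Sharpness |
|---|---|---|
| Triangle inequality | $2r$ per step | nearly attained for $K\ll r$ (Corollary 1) |
| Lipschitz bounds | $O(r\kappa)$ | loose |
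| **Theorem 1** | $\pi r^2$, or $\pi r(r-1)+2r$ if square | exact |
| **Theorem 3** | $O(r\min\{r,\log\kappa\})$ | up to constants |

**Borrowed tools.** Lemma 1 is a Bernstein-type inequality, proved by harmonic majorization in the spirit of Baran (1992). The matrix in Lemma 2 is of anti-Löwner type (Audenaert, 2011). The coupling in Lemma 3 is known for conditioned Bernoulli vectors; we recall it from Broman et al. (2012). The examples use Hessenberg matrices with prescribed leading minors (Parlett and Strang, 2008), graded matrices (Stewart, 2001), and a relative perturbation bound of the kind proved by R.-C. Li (1997). We prove the forms we need. The main new step is Lemma 3, which splits the velocity of the polar factor among the exterior powers with no loss in the constant.

## 3 Background: Muon on a Fixed Batch

For $X\in\mathbb R^{m\times r}$ of rank $r$, let $\operatorname{polar}(X)=X(X^\top X)^{-1/2}$. Wide matrices are handled by transposition. We write $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|_*,\|\cdot\|_F,\|\cdot\|_{\rm op}$ for $p=1,2,\infty$.

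**Assumption 1 (Constant gradient).** Fix $0<\mu<1$, $\eta>0$, and $M_0,G\in\mathbb R^{m\times r}$. For $0\le n<K$,
$$M_{n+1}=\mu M_n+(1-\mu)G,\qquad Q_n=\operatorname{polar}(M_{n+1}),\qquad \Theta_{n+1}=\Theta_n-\eta Q_n,$$
and every $M_{n+1}$ has rank $r$.

This is Muon on a linear loss. It is also the limit $\eta\to0$, at fixed $K$, of Muon on any continuously differentiable batch loss whose limiting momenta have rank $r$. Some restriction is needed for a horizon-free bound, since steps of fixed length that stay in a bounded region must keep turning. Under Assumption 1,
$$Q_n=\operatorname{polar}(A+t_nB),\qquad A=M_0,\quad B=G-M_0,\quad t_n=1-\mu^{n+1}.\tag{1}$$

Let $\rho_n=\langle Q_n,Q_{n+1}\rangle/r$ be the cosine between successive directions. PrePO fits the trend $\rho=\rho_0$, and its residuals are $E_n=-\eta(Q_{n+1}-\rho Q_n)$. Appendix B of Swapnil et al. gives
$$\|E_n\|_F\le(1+|\rho|)\,\eta\sqrt r.\tag{2}$$

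## 4 Motivation: Count the Roots of Every Minor

A square polar factor can jump only when the determinant vanishes, which happens at most $r$ times on a line. This suggests a total variation of order $r$, but it overlooks the smaller minors.

Suppose the rows and columns have widely separated scales. The polar factor is then close to the diagonal matrix of signs of the pivots $\Delta_k/\Delta_{k-1}$, where $\Delta_k$ is the leading $k\times k$ minor. Along a line, $\Delta_k$ has degree $k$. For $k<r$, each of its roots flips two signs through a rotation by $\pi$, which has nuclear length $2\pi$. Each root of $\Delta_r$ causes a jump of size $2$. The total is
$$2\pi(1+2+\dots+(r-1))+2r=\pi r(r-1)+2r.$$
Appendix B constructs a line that realizes all these roots. Appendix A proves that no line does better, whether or not its scales are separated.

## 5 Sharp Bounds on Turning and Prediction

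Theorem 1 shows that the supremum of the Schatten-$p$ variation of full-rank polar factors along a line is
$$V_p=2^{1/p}\,\pi\binom r2+\begin{cases}2r,&m=r,\\ \pi r,&m>r.\end{cases}\tag{3}$$
Under Assumption 1, for every horizon and momentum parameter, it follows that
$$\sum_n(1-\rho_n)\le\pi r.$$
So at most $\pi r/\gamma$ steps have cosine below $1-\gamma$. In the other direction, for $3\le K\le r$ the first two directions can agree almost perfectly while every later residual nearly attains a fraction $\sqrt{(r-K+3)/r}$ of the bound (2). Both statements are in Corollary 1.

Conditioning enters only logarithmically. If the momenta have condition number at most $\kappa$, the nuclear variation is at most $8r(5+\ln\kappa)$. The order $r\min\{r,\ln\kappa\}$ is attained (Theorem 3).

Finally, suppose a deterministic predictor may inspect any $q\le K/2$ directions at finite precision. For $r\ge4$, its best worst-case error, relative to the largest possible move, has order $\min\{1,r/q\}$, up to the observation error (Theorem 4).

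## 6 Discussion and Conclusion

With a constant gradient, the residual bound (2) is essentially optimal at horizons well below $r$. At long horizons, a finite budget for total turning replaces it. A substantially better short-horizon guarantee needs more information, such as a bound on conditioning.

These are worst-case statements, and they do not conflict with the high cosines that Swapnil et al. measure in training. We do not analyze Newton–Schulz approximations or changing gradients at a fixed learning rate. The prediction bound counts observed directions rather than backward passes: a predictor that holds $M_0$ and $G$ can compute all $K$ directions without another gradient.

## Appendix A. The Length of a Polar Path: Budget, Splitting, and Bound

Call $t_0<\dots<t_N$ *admissible* for $(A,B)$ if every $A+t_jB$ has rank $r$. Its variation is
$$\operatorname{var}_p=\sum_{j<N}\|\operatorname{polar}(A+t_{j+1}B)-\operatorname{polar}(A+t_jB)\|_p .$$

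**Theorem 1 (Exact length).** For $m\ge r\ge1$ and $1\le p\le\infty$, the supremum of $\operatorname{var}_p$ over all $A,B\in\mathbb R^{m\times r}$ and all admissible sequences is $V_p$.

This appendix proves the upper bound. Appendix B.2 proves the lower bound.

### A.1 Velocity and notation

Let $X(\theta)$ be a smooth path of rank $r$ at $\theta_0$, with polar factor $Q(\theta)$. Pad $X$ with zero columns to an $m\times m$ matrix $\widetilde X$. Choose fixed orthogonal frames, given by a singular value decomposition of $X(\theta_0)$, so that
$$\widetilde X(\theta_0)=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad \sigma_i=0\ \text{ for }i>r.$$
Put $C=\widetilde X'(\theta_0)-\widetilde X'(\theta_0)^\top$. Differentiate $X=QP$, using $P=P^\top$ and $Q^\top Q=I$. This shows that $Q'(\theta_0)$ consists of the first $r$ columns of the skew matrix
$$\Omega_{ij}=\frac{C_{ij}}{\sigma_i+\sigma_j},\tag{4}$$
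where $\Omega_{ij}=C_{ij}=0$ for $i,j>r$.

Write $\sigma_S=\prod_{i\in S}\sigma_i$ and $e_k=\sum_{|S|=k}\sigma_S$. Let $\wedge^k$ denote the matrix of $k\times k$ minors, so that $\|\wedge^k\Sigma\|_*=e_k$. Define the skew matrix
$$Z_k=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\wedge^k(\Sigma+\epsilon C).$$

### A.2 A length budget for each degree

Let $N\ge0$ be continuous and $2\pi$-periodic. A complex trigonometric polynomial $g$ *touches* $N$ at $\theta$ if $|g|\le N$ everywhere and $|g(\theta)|=N(\theta)>0$.

**Lemma 1 (Length budget).** Suppose $N$ is touched at almost every point by a polynomial of degree at most $k$. Then there is a measurable $w$ with $\int_0^{2\pi}w\le2\pi k$ such that
$$|\operatorname{Im}(g'/g)(\theta)|\le w(\theta)$$
whenever a polynomial $g$ of degree at most $k$ touches $N$ at $\theta$.

*Proof.* The function $u=\log N$ is integrable, since it is bounded above and dominates some $\log|g|$. Let $\mathcal P_\lambda u$ be its Poisson integral at radius $\lambda<1$. Then $d_\lambda=(\mathcal P_\lambda u-u)/(1-\lambda)$ has mean zero.

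Let $g$ touch at $\theta$, and put $z=e^{i\theta}$. Factor $z^kg$ as a constant times $2k$ factors, each of the form $z-\zeta_l$ or $1-\bar\zeta_lz$ with $|\zeta_l|\le1$. Either form has modulus $|1-\bar\zeta_lz|$ on the circle. Set $h_l=(1-|\zeta_l|^2)/|1-\bar\zeta_lz|^2\geq0$. The argument of the $l$th factor has derivative $(1\pm h_l)/2$, so
$$|\operatorname{Im}(g'/g)(\theta)|\le\tfrac12\sum_lh_l.$$
Since $u\ge\log|g|$, with equality at $\theta$,
$$d_\lambda(\theta)\ge\frac1{1-\lambda}\sum_l\log\frac{|1-\lambda\bar\zeta_lz|}{|1-\bar\zeta_lz|}\ \xrightarrow[\lambda\to1]{}\ \tfrac12\sum_lh_l-k .$$
Each ratio is at least $\lambda$, so $d_\lambda\ge-4k$ almost everywhere for $\lambda\ge1/2$. Take $w=k+\liminf_n d_{1-1/n}$ and apply Fatou's lemma. ∎

### A.3 Splitting the velocity among the degrees

**Lemma 2 (Positivity).** Let $\tau_1,\dots,\tau_m>0$, let $1\le k\le m$, and put $n_i=\sum_{|T|=k,\ T\ni i}\tau_T$. Then the matrix $\big[(n_i+n_j)/(\tau_i+\tau_j)\big]$ is positive semidefinite.

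*Proof.* By continuity, assume the $\tau_i$ are distinct. The matrix $H=[1/(\tau_i+\tau_j)]$ is the Gram matrix of the functions $e^{-\tau_ix}$ on $(0,\infty)$, so it is positive definite. Put
$$\mathcal T=\operatorname{diag}(\tau),\qquad\mathcal N=\operatorname{diag}(n),\qquad Y=H^{-1/2}\mathcal TH^{1/2}.$$
Then $Y+Y^\top=H^{-1/2}\mathbf 1\mathbf 1^\top H^{-1/2}\succeq0$. Hence every principal minor of $Y$, in every orthonormal basis, is nonnegative. Indeed, the corresponding real submatrix has nonnegative real eigenvalues, and its other eigenvalues come in conjugate pairs.

Let $c_k$ denote the sum of principal $k\times k$ minors, which is invariant under similarity. For any matrix $W$, the derivative of $c_k((I+\epsilon W)\mathcal T)$ at zero is $\operatorname{tr}(W\mathcal N)$. So for a unit vector $v$,
$$\frac d{d\epsilon}\Big|_0c_k\big((I+\epsilon vv^\top)Y\big)=v^\top H^{-1/2}\mathcal NH^{1/2}v .$$
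In an orthonormal basis beginning with $v$, the left side is the sum of the principal $k\times k$ minors of $Y$ that contain the first index. It is therefore nonnegative. Thus $\mathcal NH+H\mathcal N\succeq0$, which is the claim. ∎

**Lemma 3 (Splitting).** In the setting of A.1, there are real skew matrices $\Omega^{(1)},\dots,\Omega^{(r)}$ with
$$\Omega=\sum_{k=1}^r\Omega^{(k)},\qquad \|\Omega^{(k)}\|_*\le\frac{\|Z_k\|_*}{e_k}.$$
Moreover, $\Omega^{(r)}_{ij}=0$ unless exactly one of $i,j$ exceeds $r$.

*Proof.* First suppose that all $\sigma_1,\dots,\sigma_m$ are positive.

*A random order.* Put $\nu(S)=\sigma_S/e_{|S|}$. For $|S|=k-1$ and $i\notin S$, define
$$\phi(S,i)=\frac{\sigma_S}{e_{k-1}e_k}\sum_{|T|=k,\ T\ni i}\frac{\sigma_T}{|T\setminus S|}.$$
Summing over $i\notin S$ gives $\nu(S)$. For $|R|=k$, writing $T=S'\cup\{i\}$ gives
$$\sum_{i\in R}\phi(R\setminus i,i)=\frac{\sigma_R}{e_{k-1}e_k}\sum_{|S'|=k-1}\ \sum_{i\in R\setminus S'}\frac{\sigma_{S'}}{|R\setminus S'|}=\nu(R).\tag{5}$$
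So there is a Markov chain $\emptyset=S_0\subset S_1\subset\dots\subset S_m=[m]$ in which $S_k$ has law $\nu$, and
$$\Pr(S_{k-1}=S,\ S_k=S\cup\{i\})=\phi(S,i).$$
For $i\ne j$, let $\Omega^{(k)}_{ij}$ be $\Omega_{ij}$ times the probability that the first of $i,j$ enters at step $k$:
$$\Omega^{(k)}_{ij}=\Omega_{ij}\sum_{|S|=k-1,\ i,j\notin S}\big(\phi(S,i)+\phi(S,j)\big).$$
With zero diagonals, these matrices are skew and sum to $\Omega$. Also $\Omega^{(m)}=0$.

*Positive weights.* For $|S|=k-1$, define
$$W^S_{ij}=\frac{e_k}{\sigma_S}\cdot\frac{\phi(S,i)+\phi(S,j)}{\sigma_i+\sigma_j}\qquad(i,j\notin S),$$
with all other entries zero. For $0<x\le1$, let $\tau_j=\sigma_j$ on $S$ and $\tau_j=x\sigma_j$ off $S$. Since $1/|T\setminus S|=\int_0^1x^{|T\setminus S|-1}dx$,
$$W^S_{ij}=\frac1{e_{k-1}}\int_0^1\frac{n_i(\tau)+n_j(\tau)}{\tau_i+\tau_j}\,dx\qquad(i,j\notin S).$$
Lemma 2 gives $W^S\succeq0$. Its diagonal is $W^S_{ii}=\phi(S,i)/\nu(S\cup\{i\})$.

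*A contraction.* Let $\mathbf e_S$ be the standard basis vector of $\wedge^{k-1}\mathbb R^m$ indexed by $S$, and put $\iota_Sv=v\wedge\mathbf e_S$. The $(i,j)$ entry of $\iota_S^\top Z_k\iota_S$ is $\sigma_SC_{ij}$ for $i,j\notin S$, and is zero otherwise. With $\circ$ denoting the entrywise product,
$$e_k\Omega^{(k)}=\sum_{|S|=k-1}W^S\circ(\iota_S^\top Z_k\iota_S).$$
Write $W^S=\sum_av_{S,a}v_{S,a}^\top$ and $L_{S,a}=\operatorname{diag}(v_{S,a})\iota_S^\top$. The right side becomes $\sum L_{S,a}Z_kL_{S,a}^\top$.

The matrix $\sum L_{S,a}^\top L_{S,a}$ is diagonal. Its entry at $R$ is $\sum_{i\in R}W^{R\setminus i}_{ii}$, which equals $1$ by (5). For unit vectors $x,y$, Cauchy–Schwarz therefore gives $\sum\|L_{S,a}x\|\|L_{S,a}y\|\le1$. Applying this to each term of a singular value decomposition of $Z_k$ proves $e_k\|\Omega^{(k)}\|_*\le\|Z_k\|_*$.

*The rectangular case.* If $m>r$, replace each zero $\sigma_i$ by $\delta$, keep $C$ fixed, and let $\delta\to0$. Then $\Omega$ converges, as does $Z_k/e_k$ for $k\le r$. Also $\Pr(S_r=[r])\to1$. On that event, the first of $i,j$ enters by step $r$ if one of them lies in $[r]$, and by step $r-1$ if both do. Hence $\Omega^{(k)}\to0$ for $k>r$, and the leading $r\times r$ block of $\Omega^{(r)}$ tends to zero. A convergent subsequence gives the lemma. ∎

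### A.4 The upper bound

*Proof of the upper bound in Theorem 1.* Put $X(\theta)=A\cos\theta+B\sin\theta$. For $|\theta|<\pi/2$, it has the same polar factor as $A+B\tan\theta$.

If $m>r$, rank-deficient matrices have codimension at least two. Since the finite sum $\operatorname{var}_p$ is continuous in $(A,B)$, we may perturb the pair and assume that $X(\theta)$ always has rank $r$. If $m=r$, it is singular at only finitely many angles.

Fix $k\le r$, and let $Y(\theta)=\wedge^k\widetilde X(\theta)$ and $N(\theta)=\|Y(\theta)\|_*$. At a full-rank point $\theta_0$, use the frames of A.1. Choose a real skew $J$ with $\|J\|_{\rm op}\le1$ and $\langle J,Z_k\rangle=\|Z_k\|_*$, and set
$$g(\theta)=\operatorname{tr}Y(\theta)+i\langle J,Y(\theta)\rangle .$$
Skewness gives $\|\cos\alpha\,I+\sin\alpha\,J\|_{\rm op}\le1$ for every $\alpha$, so $|g|\le N$. The polynomial $g$ has degree at most $k$, and $g(\theta_0)=e_k=N(\theta_0)$. Since $Y'-Y'^\top=Z_k$ at $\theta_0$,
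$$\operatorname{Im}(g'/g)(\theta_0)=\frac{\|Z_k\|_*}{2e_k}.$$
Lemmas 1 and 3 give a function $w_k$ with $\|\Omega^{(k)}\|_*\le2w_k(\theta_0)$ and $\int_0^{2\pi}w_k\le2\pi k$.

The nonzero singular values of a real skew matrix come in pairs, so $\|\Omega^{(k)}\|_p\le2^{1/p}w_k$. The matrix $\Omega^{(r)}$ has zero diagonal blocks, so its first $r$ columns carry half its nuclear norm. It vanishes when $m=r$. Thus
$$\|Q'\|_p\le2^{1/p}\sum_{k<r}w_k+\mathbf 1_{m>r}\,w_r .$$
The left side is $\pi$-periodic. Its integral over half a turn is therefore at most $2^{1/p}\pi\binom r2+\mathbf 1_{m>r}\pi r$. This settles $m>r$.

For $m=r$, we must add the jumps. At a singular point of nullity $c$, the one-sided limits $Q_\pm$ exist because the length is finite. Both satisfy $X=Q_\pm(X^\top X)^{1/2}$, so they agree on $(\ker X)^\perp$. Hence $\|Q_+-Q_-\|_p\le2c$. The polynomial $\det(A+tB)$ vanishes there to order at least $c$, so the jumps total at most $2r$. ∎

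## Appendix B. Prescribed Directions and Sharpness

### B.1 Realizing a table of signs

**Lemma 4 (Relative perturbation).** If $X$ is square and invertible and $\|\Gamma\|_{\rm op},\|\Gamma'\|_{\rm op}\le1/2$, then
$$\|\operatorname{polar}((I+\Gamma)X(I+\Gamma'))-\operatorname{polar}(X)\|_F\le4(\|\Gamma\|_F+\|\Gamma'\|_F).$$

*Proof.* The path $X_s=(I+s\Gamma)X(I+s\Gamma')$ has derivative $FX_s+X_sF'$, with $\|F\|_F\le2\|\Gamma\|_F$ and $\|F'\|_F\le2\|\Gamma'\|_F$. In singular frames, (4) gives
$$|\Omega_{ij}|\le|F_{ij}|+|F_{ji}|+|F'_{ij}|+|F'_{ji}|.$$
Take Frobenius norms and integrate over $0\le s\le1$. ∎

**Theorem 2 (Sign tables).** Fix $t_0<\dots<t_{K-1}$ and signs $s_k(n)\in\{\pm1\}$ for $1\le k\le r$. Suppose that, for each $k$, the sequence $n\mapsto s_1(n)\cdots s_k(n)$ changes sign at most $k$ times. Then for every $\xi>0$ there are $A,B\in\mathbb R^{r\times r}$ such that each $A+t_nB$ is invertible and
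$$\|\operatorname{polar}(A+t_nB)-\operatorname{diag}(s_1(n),\dots,s_r(n))\|_F\le\xi .$$

*Proof.* Choose a degree-$k$ polynomial $\Delta_k$ with leading coefficient $\pm1$ and sign $s_1(n)\cdots s_k(n)$ at $t_n$. To do so, put one root at each required sign change and the remaining roots to the left of $t_0$. Let $p_k$ be its monic multiple, and let $p_0=\Delta_0=1$.

There are unique numbers $h_{jk}$ with
$$p_k=tp_{k-1}-\sum_{j\le k}h_{jk}p_{j-1}.$$
This is the recurrence for the leading minors of $tI-H$, where $H$ is upper Hessenberg with entries $h_{jk}$ for $j\le k$ and ones on the subdiagonal. Changing the signs of rows gives an affine matrix $Y(t)$ whose leading minors are $\Delta_k(t)$.

At each $t_n$, Gaussian elimination gives $Y=L\operatorname{diag}(a)R$, with $L,R$ unit triangular and $a_k=\Delta_k/\Delta_{k-1}$. The sign of $a_k$ is $s_k(n)$. For $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^r)$,
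$$DYD=(DLD^{-1})\operatorname{diag}(\epsilon^{2k}a_k)(D^{-1}RD).\tag{6}$$
Both outer factors tend to $I$ as $\epsilon\to0$. Take $A+tB=DY(t)D$ and apply Lemma 4. ∎

### B.2 The lower bound

*Proof of the lower bound in Theorem 1.* First let $m=r$. Take $r(r+1)/2$ consecutive intervals. Choose a sign table in which exactly one partial product changes sign across each interval, and the $k$th changes across exactly $k$ of them. Apply Theorem 2 with small $\xi$.

The determinant changes sign across the $r$ intervals assigned to $k=r$. It therefore has one simple root in each, and no other roots. Each of these intervals contributes at least $2-o(1)$ as $\xi\to0$.

On an interval assigned to $k<r$, the path $Q(t)$ is smooth and orthogonal. The unit vector $Q\mathbf e_k$ moves between nearly antipodal points. Since $Q^\top Q'$ is skew,
$$\|Q'\|_p\ge2^{1/p}\|Q'\mathbf e_k\|.$$
A fine partition of the interval thus contributes at least $2^{1/p}\pi-o(1)$. There are $\binom r2$ such intervals, giving $V_p-o(1)$ in total.

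For $m>r$, append a constant row $\delta v^\top$, where $v$ is not orthogonal to the kernel at any of the $r$ roots. Fill the remaining rows with zeros. The new line has rank $r$ everywhere. As $\delta\to0$, its polar factor converges to the old one, padded with zeros, away from the roots.

The finite sums on intervals with $k<r$ therefore survive. On each interval with $k=r$, the vector $Q\mathbf e_r$ now moves continuously between nearly antipodal points, so a fine partition contributes at least $\pi-o(1)$. ∎

## Appendix C. Bounded Conditioning

**Theorem 3 (Logarithmic dependence).** Let $m\ge r\ge2$ and $\kappa\ge2$. If every $A+t_jB$ has condition number at most $\kappa$, then
$$\operatorname{var}_1\le\min\{\pi r^2,\ 8r(5+\ln\kappa)\}.$$
Conversely, some line segment has condition number at most $\kappa$ throughout and contains a sequence with $\operatorname{var}_1\ge c\,r\min\{r,\ln\kappa\}$. Here $c>0$ is an absolute constant.

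*Proof of the upper bound.* Theorem 1 gives the first term. If $A,B$ are linearly dependent, the variation is at most $2r$, so assume they are independent.

By John's theorem, every planar norm is within a factor $\sqrt2$ of a Euclidean norm. So their span has a basis $A_1,B_1$ for which $X(\theta)=A_1\cos\theta+B_1\sin\theta$ satisfies
$$2^{-1/2}\le\|X(\theta)\|_{\rm op}\le1.$$
Up to positive scalars, the line traverses half a turn of this curve monotonically. At the sampled points, all singular values are at least $\delta=1/(\sqrt2\kappa)$.

*One scale.* For $s>0$, put $R_s=X(X^\top X+s^2I)^{-1}$. We claim that its nuclear length over half a turn is at most
$$\min\{\pi r/s,\ 3\pi r/s^2\}.\tag{7}$$
Differentiating gives $\|R_s'\|_*\le3\|X'\|_*/s^2\le3r/s^2$, which is the second bound.

For the first, let $F=\binom{X}{sI}$, and let $\Pi$ project onto its range. Put
$$\Xi=(I-\Pi)F'(F^\top F)^{-1/2}.$$
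Then $\|\Pi'\|_*=2\|\Xi\|_*$. Since $sR_s$ is an off-diagonal block of the symmetric matrix $\Pi$, we have $s\|R_s'\|_*\le\|\Xi\|_*$.

At $\theta_0$, let $W_1=F(F^\top F)^{-1/2}$, and let $W_2$ be the partial isometry in the polar decomposition of $\Xi$. Their ranges are orthogonal. The function
$$g(\theta)=\det\big((W_1+iW_2)^\top F(\theta)\big)$$
is a trigonometric polynomial of degree at most $r$. It satisfies $|g|^2=\det(P+iS)$, where $S$ is real skew, $P+iS\succeq0$, and
$$P=F^\top(W_1W_1^\top+W_2W_2^\top)F\preceq F^\top F.$$
Concavity of $\log\det$, applied to $P\pm iS$, gives $|g|^2\le\det P\le\det F^\top F$. Equality holds at $\theta_0$, where $\operatorname{Im}(g'/g)=\|\Xi\|_*$. Lemma 1 and the $\pi$-periodicity of $\|R_s'\|_*$ prove (7).

*All scales.* Put
$$\Psi=X(X^\top X+\delta^2I)^{-1/2}=\frac2\pi\int_0^\infty R_{\sqrt{u^2+\delta^2}}\,du .$$
Split the integral at $u=1$ and use (7). The nuclear length of $\Psi$ is at most
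$$2r\big(\operatorname{arsinh}(1/\delta)+3\big)\le2r(5+\ln\kappa).$$

At two sampled points, write $\Psi_a=Q_aP_a$ for $a=1,2$. Here $Q_a$ is the polar factor of $X$, and $2^{-1/2}I\preceq P_a\preceq I$. The identity
$$P_1-P_2=\int_0^\infty e^{-uP_1}(\Psi_1^\top\Psi_1-\Psi_2^\top\Psi_2)e^{-uP_2}\,du$$
gives $\|P_1-P_2\|_*\le\sqrt2\|\Psi_1-\Psi_2\|_*$. Finally,
$$(Q_1-Q_2)P_1=\Psi_1-\Psi_2-Q_2(P_1-P_2),$$
so $\|Q_1-Q_2\|_*\le4\|\Psi_1-\Psi_2\|_*$. Sum over consecutive sampled points. ∎

*Proof of the lower bound.* Padding with zero rows reduces the claim to $m=r$. Let
$$N=\big\lfloor\min\{r/4,\ (\log_{10}\kappa)/8\}\big\rfloor.$$
If $N<2$, then $\min\{r,\ln\kappa\}$ is bounded by a constant. Use $\lfloor r/2\rfloor$ blocks $\begin{pmatrix}1&-t\\t&1\end{pmatrix}$ for $0\le t\le1$, with an extra diagonal entry $1$ if needed. The condition number is at most $\sqrt2$, and the variation is at least $r/2$.

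For $N\ge2$, let $Y(z)$ be the complex $2N\times2N$ matrix whose nonzero entries are
$$Y_{1N}=z;\qquad Y_{kk}=1,\ \ Y_{k+1,k}=-z\quad(k<N);\qquad Y_{k+1,k}=1,\ \ Y_{k,k+1}=-1\quad(N\le k<2N).$$
For $|z|=1$, elimination gives the pivots
$$a_k=1\ \ (k<N),\qquad a_N=z^N,\qquad a_{k+1}=1/a_k\ \ (k\ge N).$$
All entries of the unit triangular factors have modulus at most one. In (6) with $\epsilon=1/100$, the outer factors are therefore within $2\epsilon$ of $I$ in operator norm.

Set $z=(1+it)/(1-it)$ for $|t|\le1$. Then $(1-it)DY(z)D$ is affine in $t$. Regard it as a real matrix of size $4N$. Its singular values lie between $\epsilon^{4N}/4$ and $4\epsilon^2$. By Lemma 4, its polar factor is within $64\epsilon N$ in nuclear norm of the real form of
$$\frac{1-it}{|1-it|}\operatorname{diag}(a).$$

Sample at $\arg z=-\pi/2+\pi j/N$ for $0\le j\le N$. Between consecutive samples, $N+1$ pivots change sign, while the common phase changes by $\pi/(2N)$. The polar factors therefore differ in nuclear norm by at least $2\sqrt2N-128\epsilon N\ge N$. The variation is at least $N^2$.

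Take the direct sum of $\lfloor r/(4N)\rfloor$ copies, and fill the remaining diagonal with $\epsilon^2$. The condition number is at most $\epsilon^{-4N}\le\kappa$, and the variation is at least $rN/8$. ∎

## Appendix D. Consequences for Muon Prediction

By (1), every line $A+tB$ arises from the choice $M_0=A$, $G=A+B$. Scaling both matrices keeps $G$ below any gradient-clipping threshold and leaves the directions unchanged.

**Corollary 1 (Residuals).** Under Assumption 1:

**(i)** For every $K$ and $\mu$,
$$\sum_n\|Q_{n+1}-Q_n\|_p\le V_p,\qquad\sum_n(1-\rho_n)\le\pi r,\qquad \sum_n\|E_n\|_F\le\eta V_2+\eta(K-1)(1-\rho)\sqrt r .$$
The first constant is optimal among bounds that hold for all $K$ and $\mu$.

**(ii)** For every $\mu$, every $3\le K\le r$, and every $\xi>0$, some instance has $\rho\ge1-\xi$ and
$$\|E_n\|_F\ge\eta\big(2\sqrt{r-K+3}-\xi\big)\qquad(1\le n\le K-2).$$

*Proof.* The first bound in (i) is Theorem 1. The second follows from
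$$1-\rho_n=\frac{\|Q_{n+1}-Q_n\|_F^2}{2r}\le\frac{\|Q_{n+1}-Q_n\|_*}{r},$$
and the third from the triangle inequality.

For optimality, take a nearly extremal admissible sequence, and place $M_0$ and $G$ on its line, on either side of it. For $\mu$ close to one and $K$ large, the momenta pass arbitrarily close to every point of the sequence. Excluding countably many values of $\mu$ ensures full rank.

For (ii), let $\chi=(+,+,-,+,-,\dots)$, which has $K-2$ sign changes. Set $s_k=1$ for $k<K-2$ and $s_k=\chi$ otherwise. Every partial product is $1$ or $\chi$, and it equals $\chi$ only when $k\ge K-2$. Apply Theorem 2 with sufficiently small error, and pad with zero rows if $m>r$. ∎

Now consider a deterministic predictor that knows $m,r,K,\mu,\eta$ but not $M_0$ or $G$. It adaptively selects $q$ steps and receives each corresponding $Q_n$ with an arbitrary error of operator norm at most $\xi>0$. It then outputs an estimate $\widehat\Delta$ of $\Theta_K-\Theta_0$. Its relative error is
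$$\frac{\|\widehat\Delta-(\Theta_K-\Theta_0)\|_*}{K\eta r}.$$

**Theorem 4 (Prediction from observed directions).** Under Assumption 1, let $r\ge4$ and $1\le q\le K/2$. For every $\mu$ and every $\xi>0$, the minimax relative error of deterministic predictors lies between
$$\frac1{64}\min\{1,r/q\}\qquad\text{and}\qquad\min\{1,\ \pi r/q+\xi\}.$$

*Proof.* Outputting zero gives error at most one. Alternatively, divide the steps into $q$ consecutive blocks of size at most $\lceil K/q\rceil$, and use each block's first direction throughout that block. The nuclear error is at most $\eta(K/q)V_1+K\eta r\xi$. This proves the upper bound.

For the lower bound, take $m=r$, since zero rows can be added. Answer every query with $I$. These answers are exact for $M_0=G=I$.

The unqueried steps form at most $q+1$ runs. Put $j=\lfloor r/4\rfloor$, and let $W$ be the union of the $j$ longest runs, or of all runs if there are fewer. Then
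$$|W|\ge(K-q)\min\Big\{1,\frac j{q+1}\Big\}\ge\frac K{32}\min\{1,r/q\}.$$
Let $\chi=-1$ on $W$ and $\chi=1$ elsewhere. It has at most $2j$ sign changes. Apply Theorem 2 with $s_k=1$ for $k<2j$ and $s_k=\chi$ otherwise.

For sufficiently small approximation error, the resulting instance is also consistent with every answer. Since $r-2j+1>r/2$, the two displacements differ by at least $\eta|W|r$ in nuclear norm. The predictor errs by at least half this amount on one of the two instances. ∎

Both restrictions in Theorem 4 matter to this argument. Sampling $q$ steps at random gives expected relative error at most $q^{-1/2}+\xi$, so the lower bound does not extend to randomized predictors. It also relies on finite precision: if two polar factors on a line are exactly equal, then so are all those between them.
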